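# A SHORT PROOF OF OCCAM'S RAZOR UNDER HELPFUL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Occam's razor theorem of Denis and Gilleron: a concept class which has an Occam algorithm relative to a teacher is PAC learnable under helpful distributions in usually polynomial time. After $N$ draws, the learner gives the Occam algorithm $\lceil N/i^2\rceil$ copies of the $i$-th example, and it halts as soon as it obtains a short consistent hypothesis. The probabilistic part of the proof consists of two union bounds. No concentration inequality, no hypothesis testing algorithm and no guess about the distribution are needed.

**Mathematics Subject Classification.** 68Q32.

*Keywords and phrases:* PAC learning, teaching model, Occam algorithm.

## INTRODUCTION

In the PAC model of Valiant [12], a learner has to be efficient however uninformative its source of examples may be. Denis and Gilleron [3, 4] relaxed this requirement. In their model, a teacher designates a small set of useful examples for each target concept $c$. The learner may spend time polynomial in $1/D_{\min}(c)$, where $D_{\min}(c)$ is the probability of the rarest useful example.

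Their main theorem carries the Occam's razor theorem of Blumer, Ehrenfeucht, Haussler and Warmuth [2] over to this model. The new difficulty is that an Occam algorithm need only find a short hypothesis when all useful examples are frequent in its input, whereas the learner knows neither these examples nor their probabilities. The learner of [4] therefore tries successive guesses for $1/D_{\min}(c)$. Chernoff bounds show that a correct guess gives adequate frequencies, a counting argument shows that the hypothesis is then accurate, and a statistical test from [5] detects that this has happened. This is the simplest earlier proof that we know of.

In the present paper, the frequencies are set by the learner. An Occam algorithm must work on every multiset which contains the teaching set, random or not, so the learner is free to repeat examples. We repeat them in such a way that the frequency of an example, once it has been drawn, stays bounded away from zero forever. It then suffices to wait until each useful example has appeared once. No test is needed either, because the learner can see for itself that a hypothesis is short and consistent.

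This last idea is classical. Our Lemma A.2 is the argument of [2] in the weighted form found in McAllester [8] and Langford [6]. Sample sizes that adapt to the complexity of the concept go back to Benedek and Itai [1] and to Linial, Mansour and Rivest [7], and on-line stopping rules were studied by Schuurmans and Greiner [10]. Changing the weights of examples before calling a subroutine is familiar from boosting [9]. From [4] we keep the time limit on the Occam algorithm and the consistency check; waiting for the teaching set also occurs there, in the proof of Theorem 4.5. Our contribution is the repetition scheme, together with the observation that it reduces the theorem to two union bounds.

Section 1 recalls the model. The theorem is stated in Section 2, and the two proofs are compared in Section 3. The complete proof, which relies on no outside result, is in Appendix A.

## 1. PAC LEARNING UNDER HELPFUL DISTRIBUTIONS

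### 1.1. Notations and basic definitions

The definitions are those of [4]. A *concept class* $C$ is a set of strings over a finite alphabet $\Sigma$. Each concept $c\in C$ represents a boolean function on some $X_n=\{0,1\}^n$, and its length satisfies $|c|\ge n\ge1$. The representation scheme is computable in polynomial time: given strings $h$ and $x$, one can decide whether $h$ is a concept defined at $x$ and, if so, compute $h(x)$.

The *examples* of $c$ are the pairs $(x,c(x))$ with $x\in X_n$. Any finite multiset $S$ of such pairs is a *sample* of $c$. We write $S(e)$ for the multiplicity of $e$ in $S$, and $Card(S)$ for the sum of the multiplicities. A concept $h$ is *consistent* with some examples if $h(x)=c(x)$ for each of them.

Given a distribution $D$ on $X_n$, the oracle $EX(c,D)$ returns in unit time an example $(x,c(x))$, where $x$ has law $D$ and is independent of earlier calls. For a concept $h$ over $X_n$, we put $error(h)=D(\{x\mid h(x)\ne c(x)\})$. The symbol $\log$ denotes the logarithm to base 2.

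### 1.2. Definition of the model

A *teacher* $\mathcal T$ assigns to each $c\in C$ a set $\mathcal T(c)$ of examples of $c$, called *useful*, with $Card(\mathcal T(c))\le|c|^k$ for some constant $k\ge0$. The teacher need not be computable. Put

$$D_{\min}(c)=\min\{D(x)\mid (x,c(x))\in\mathcal T(c)\}.$$

Here and below, a minimum over an empty teaching set equals 1. The distribution $D$ is *helpful* for $c$ when $D_{\min}(c)>0$.

**Definition 1.1.** [4] Given a teacher $\mathcal T$, the class $C$ is *PAC learnable under helpful distributions in usually polynomial time* if some algorithm $\mathcal A$ satisfies the following. For all inputs $\epsilon,\delta\in(0,1]$ and $l$, all $c\in C$ with $|c|\le l$ and all $D$ helpful for $c$, when $\mathcal A$ is run with the oracle $EX(c,D)$:

- with probability at least $1-\delta$, it outputs a concept $h\in C$ with $error(h)\le\epsilon$;
- with probability at least $1-\delta$, its running time is bounded by a fixed polynomial in $1/\epsilon$, $1/\delta$, $l$ and $1/D_{\min}(c)$.

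## 2. OCCAM'S RAZOR THEOREM

For a nonempty sample $S$ of $c$, the counterpart of $D_{\min}(c)$ is

$$f_{\min}(S,c)=\min\{S(e)/Card(S)\mid e\in\mathcal T(c)\}.$$

**Definition 2.1.** [4] An algorithm $B$ is an *Occam algorithm* for $C,\mathcal T$ if there are constants $a,b\ge0$ and $0\le\alpha<1$ with the following property. Whenever $S$ is a sample of some $c\in C$ and $\mathcal T(c)\subseteq S$, the run of $B$ on $S$ takes time polynomial in $|c|$ and $Card(S)$, and returns a concept $h\in C$ consistent with $S$ such that

$$|h|\le a\,\bigl(|c|/f_{\min}(S,c)\bigr)^b\,Card(S)^\alpha .$$

Nothing is assumed about $B$, not even that it halts, when a useful example is missing from $S$. The main theorem of [4] is the following.

**Theorem 2.2.** *If a concept class $C$ with teacher $\mathcal T$ has an Occam algorithm, then it is PAC learnable under helpful distributions in usually polynomial time.*

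The proof is in Appendix A. It departs from the original one in two ways:

- $B$ receives a sample in which early examples are repeated, so that the lower bound on $f_{\min}$ is deterministic once the teaching set has been drawn;
- the learner halts when $B$ returns a consistent hypothesis which is short compared with the number of draws.

The same learner has two further properties, which are verified in Appendix B.

**Proposition 2.3.** *In Theorem 2.2, the learner can be chosen to take only $\epsilon$ and $\delta$ as input, and to have expected running time polynomial in $1/\epsilon$, $\log(1/\delta)$, $|c|$ and $1/D_{\min}(c)$.*

## 3. COMPARISON

The following table shows how each task is handled in the two proofs.

| task | proof in [4] | present proof |
|---|---|---|
| useful examples are frequent | Chernoff bounds | one occurrence suffices, since $\sum 1/i^2\le2$ |
| the output is accurate | test on fresh examples, analysed in [5] | one union bound |
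| some hypothesis is accepted | counting argument at accuracy $\epsilon/2$, and a second tail bound for the test | the length bound of Definition 2.1 |
| $D_{\min}(c)$ is unknown | successive guesses, with two sample size formulas | one more example per round |

The repetitions have a cost. In our bound on the length of the hypothesis, $1/D_{\min}(c)$ has exponent $2b$, against $b$ in [4]. This affects only the degree of the polynomial in Theorem 2.2. With $\lceil N/i\rceil$ copies in place of $\lceil N/i^2\rceil$, the two bounds of Lemma A.1 become $N(2+\ln N)$ and $1/(t(2+\ln N))$, which trades the square for a logarithmic factor. We keep the square because the computation is shorter.

## 4. CONCLUSION

The Occam's razor theorem under helpful distributions does not depend on the convergence of frequencies to probabilities. The multiplicities in the input of an Occam algorithm can be chosen by the learner, and the accuracy of a short consistent hypothesis does not depend on how it was found. Helpfulness is used only to bound the time needed to see each useful example once.

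## APPENDIX A. PROOF OF THE OCCAM'S RAZOR THEOREM

Let $B$ be an Occam algorithm with constants $a,b,\alpha$ and time bound $q(|c|,Card(S))$, where $q$ is a polynomial with nonnegative integer coefficients. Let $s=Card(\Sigma)$. Decreasing $\epsilon$ and $\delta$ by a factor of at most 2, we may assume that they are powers of $1/2$.

Fix a target $c$ and a helpful distribution $D$, and let $e_1,e_2,\dots$ be the infinite sequence of answers of $EX(c,D)$. By independence, a fixed set of examples of probability at least $p$ contains none of $e_1,\dots,e_m$ with probability at most

$$(1-p)^m\le2^{-pm}.\tag{1}$$

Let $S_N$ be the sample of $c$ obtained by taking $\lceil N/i^2\rceil$ copies of $e_i$ for each $i=1,\dots,N$. Multiplicities add up if an example is drawn several times. The first lemma holds for every sequence of draws.

**Lemma A.1.** *We have $Card(S_N)\le3N$. If $1\le t\le N$ and $\mathcal T(c)\subseteq\{e_1,\dots,e_t\}$, then $f_{\min}(S_N,c)\ge1/(3t^2)$.*

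*Proof.* We have $Card(S_N)\le N+N\sum_{i\ge1}1/i^2\le3N$, and each of $e_1,\dots,e_t$ occurs at least $N/t^2$ times in $S_N$. $\square$

Say that $h\in C$ is *certified at round $N$* if it is consistent with $e_1,\dots,e_N$ and

$$s|h|+\log(1/\delta)\le\epsilon N.\tag{2}$$

The second lemma is the usual Occam bound (see [2, 6, 8, 11]). It covers all concepts at once, so it applies whatever sample is given to $B$.

**Lemma A.2.** *With probability at least $1-\delta$, no concept $h$ with $error(h)>\epsilon$ is certified at any round.*

*Proof.* Fix such an $h$, and let $m$ be the least integer $N$ satisfying (2). If $h$ is ever certified, it is consistent with $e_1,\dots,e_m$. By (1), this has probability at most $2^{-\epsilon m}\le\delta\,2^{-s|h|}$. There are at most $s^j$ concepts of length $j$, and $2^s\ge2s$. The sum over all such $h$ is therefore at most $\delta\sum_{j\ge1}s^j(2s)^{-j}=\delta$. $\square$

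The learner is as follows.

```
Learning Algorithm A
input: ε, δ
begin
    for N = 1, 2, 3, ...
        Draw e_N from EX(c,D)
        Form S_N with ⌈N/i²⌉ copies of e_i, for i = 1, ..., N
        Simulate B on S_N for at most q(N,3N) steps
        if B returns a concept h which is certified at round N
            then output h and halt
        endif
    endfor
end
```

By Lemma A.2, the probability that $\mathcal A$ outputs a concept of error greater than $\epsilon$ is at most $\delta$.

We turn to the running time. Let $t\ge1$, and suppose that

$$\mathcal T(c)\subseteq\{e_1,\dots,e_t\}.\tag{3}$$

Consider a round $N\ge t+|c|$. Then $\mathcal T(c)\subseteq S_N$ and $q(|c|,Card(S_N))\le q(N,3N)$. So the simulation of $B$ finishes, and returns a concept $h$ consistent with $e_1,\dots,e_N$. By Lemma A.1, $|h|\le a(3t^2|c|)^b(3N)^\alpha$, whence

$$s|h|+\log(1/\delta)\le K_tN^\alpha,\qquad\text{where } K_t=3sa(3t^2|c|)^b+\log(1/\delta).$$

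Thus (2) holds as soon as $N^{1-\alpha}\ge K_t/\epsilon$, and $\mathcal A$ halts at the latest at round

$$N_t=t+|c|+\left\lceil (K_t/\epsilon)^{1/(1-\alpha)}\right\rceil .$$

Each of these rounds takes time polynomial in $N_t$, since $n\le|c|\le N_t$ and the simulation, hence also the length of its output, is bounded by $q(N_t,3N_t)$. Consequently, *whenever (3) holds, $\mathcal A$ halts within a time given by a fixed polynomial in $t$, $|c|$, $1/\epsilon$ and $\log(1/\delta)$.*

Finally, apply (1) to each useful example. The probability that (3) fails is at most $|c|^k2^{-tD_{\min}(c)}$. This tends to 0 as $t$ grows, so $\mathcal A$ halts with probability 1, and the first condition of Definition 1.1 follows. It is at most $\delta$ for

$$t=1+\left\lfloor \frac{\log(|c|^k/\delta)}{D_{\min}(c)}\right\rfloor,$$

which gives the second condition, because $|c|\le l$. Theorem 2.2 is proved. $\square$

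## APPENDIX B. PROOF OF THE EXPECTED TIME BOUND

The algorithm $\mathcal A$ does not use $l$. Let $\tau$ be the least $t\ge1$ for which (3) holds. By Appendix A, the running time is at most $P\tau^r$, where $r$ is a fixed positive integer and $P$ is a polynomial in $|c|$, $1/\epsilon$ and $\log(1/\delta)$.

The index $G$ of the first occurrence of an example of probability $p>0$ satisfies

$$\mathbb E[G^r]\le\sum_{j\ge1}j(j+1)\cdots(j+r-1)\,p(1-p)^{j-1}=r!/p^r,$$

as one sees by differentiating the geometric series $r$ times. Now $\tau$ is the largest of these indices over the useful examples, or 1 if there are none. Hence $\mathbb E[\tau^r]\le1+|c|^k\,r!/D_{\min}(c)^r$, which proves Proposition 2.3. $\square$

## REFERENCES

[1] G.M. Benedek and A. Itai, Nonuniform Learnability, in *Proc. ICALP* (1988) 82-92.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, Occam's Razor. *Inform. Process. Lett.* **24** (1987) 377-380.

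[3] F. Denis and R. Gilleron, PAC Learning under Helpful Distributions, in *Proc. ALT'97*. Springer, *Lecture Notes in Comput. Sci.* **1316** (1997) 132-145.

[4] F. Denis and R. Gilleron, PAC Learning under Helpful Distributions. *RAIRO Theoret. Informatics Appl.* **35** (2001) 129-148.

[5] D. Haussler, M. Kearns, N. Littlestone and M.K. Warmuth, Equivalence of Models for Polynomial Learnability. *Inform. and Comput.* **95** (1991) 129-161.

[6] J. Langford, Tutorial on Practical Prediction Theory for Classification. *J. Mach. Learn. Res.* **6** (2005) 273-306.

[7] N. Linial, Y. Mansour and R.L. Rivest, Results on Learnability and the Vapnik-Chervonenkis Dimension. *Inform. and Comput.* **90** (1991) 33-49.

[8] D.A. McAllester, Some PAC-Bayesian Theorems. *Machine Learning* **37** (1999) 355-363.

[9] R.E. Schapire, The Strength of Weak Learnability. *Machine Learning* **5** (1990) 197-227.

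[10] D. Schuurmans and R. Greiner, Sequential PAC Learning, in *Proc. COLT'95* (1995).

[11] J. Shawe-Taylor, P. Bartlett, R. Williamson and M. Anthony, A Framework for Structural Risk Minimization, in *Proc. COLT'96* (1996).

[12] L.G. Valiant, A Theory of the Learnable. *Commun. ACM* **27** (1984) 1134-1142.
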